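\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\F}{\mathbb F}
\newcommand{\vp}{\varphi}

\title{Applying the inverse of a planar sparse matrix in $O(N\log\log N)$ exact operations after preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse of a matrix of fixed bandwidth can be applied to a vector in linear time by means of its Green generators. For matrices with a planar graph, the corresponding bound given by nested dissection is $O(N\log N)$. We prove that for every invertible $N\times N$ matrix $A$ with a planar graph, over any field, a fixed sequence of $O(N\log\log N)$ arithmetic operations maps $b$ to $A^{-1}b$. The sequence is obtained from $A$ with $O(N^{3/2})$ field operations. Over a fixed finite field its length is $O(N)$, which is optimal.

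The same bounds hold for all graphs whose $n$-vertex subgraphs have separators of size $O(\sqrt n)$. The proof uses the Green generators of a block bidiagonal matrix to pass many levels of nested dissection for the price of one. The results concern exact arithmetic: the constants are large, and numerical stability is not claimed.
\end{abstract}

\section{Introduction}

A matrix of order $N$ and fixed bandwidth depends on $O(N)$ parameters, and its inverse has a usable description of the same size. By the Asplund theorem \cite{Asplund} the inverse is a Green matrix, so it has quasiseparable generators, and these allow one to multiply it by a vector with $O(N)$ operations \cite{EGH}. Boito and Eidelman \cite{BE} start from this count of parameters and derive algorithms that compute the generators with linear complexity.

The same count applies to a sparse matrix on a two-dimensional mesh, but it is much less clear whether the inverse has a short description that can be applied to a vector. The standard answer is nested dissection, introduced by George \cite{George} and extended to planar graphs by Lipton, Rose and Tarjan \cite{LRT}. After $O(N^{3/2})$ operations it yields triangular factors with $O(N\log N)$ nonzero entries, so each right-hand side costs $O(N\log N)$ operations. No ordering of the square mesh gives a Cholesky factor of smaller order of magnitude \cite{George,HMR}. Later work has removed the restrictions on the pivots and on the field; see \cite{AY,Solomonik}.

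Other methods apply under additional hypotheses. Marching algorithms \cite{Bank,BR} solve five-point systems at linear cost per right-hand side, provided that the couplings in the marching direction are nonzero. Solvers based on low-rank compression, such as \cite{Martinsson}, rely on analytic properties of the problem and return an approximation. We have not found in the literature any bound $o(N\log N)$ that is exact and valid for all invertible planar matrices over an infinite field.

Our main result, Theorem \ref{main}, gives such a bound. For every invertible matrix whose graph is planar, or more generally has separators of size $O(\sqrt n)$ in all its $n$-vertex subgraphs, the cost of one right-hand side is
\[
O(N\log\log N)\ \text{ over any field},\qquad O(N)\ \text{ over a fixed finite field}.
\]
The number of stored constants obeys the same bounds. The preprocessing takes $O(N^{3/2})$ field operations, as in nested dissection. No symmetry, genericity or strong regularity is assumed.

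The idea comes from the band case. At each level of nested dissection one has to solve many independent systems, with matrices $D_1,\dots,D_k$. We place them on the diagonal of a block bidiagonal matrix. The Green structure of its inverse covers the diagonal blocks $D_s^{-1}$, and its generators involve only the matrices $D_s$ themselves and one dense inverse. This dense inverse is shared by all $k$ systems, so the systems may be much larger than nested dissection could afford. In return, each $D_s$ must be applied to up to $k$ vectors. These vectors are all available at the same moment, and rectangular matrix multiplication handles them at the cost of one. As a result, $O(\log\log N)$ steps replace the $\log N$ levels.

Several ingredients are known. For scalars, obtaining many inverses from the inverse of a product is Montgomery's trick \cite{Montgomery}. The multiplication scheme goes back to Sch\"onhage \cite{Schoenhage} and Coppersmith \cite{Coppersmith}, and the logarithmic saving over finite fields to Lupanov \cite{Lupanov}. Balanced decomposition trees appear in \cite{BL} and delayed pivots in \cite{DR}. Our contribution is the use of simultaneous inversion to skip levels of the elimination. All the ingredients are proved below in the form in which they are needed.

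Section \ref{sec:prelim} fixes the cost model and constructs the partitions of the graph. Section \ref{sec:simult} describes the simultaneous inversion, and Section \ref{sec:elim} proves the main theorem. In Section \ref{sec:band} we use lower band matrices to show that real and complex inverses are limits of matrices of linear cost. Section \ref{sec:ex} contains examples.

\section{Programs and separators, the block partitions}\label{sec:prelim}

Let $\F$ be a field. A {\it program} for a matrix $X$ is a sequence of assignments
\[
y\leftarrow a'y'+a''y'',
\]
where $a',a''\in\F$ depend only on $X$, and each of $y',y''$ is zero, an entry of the input $b$, or an earlier result. Every entry of $Xb$ must occur among these quantities. We denote by $L(X)$ the least length of a program for $X$.

Clearly $L(X)$ is at most the number of nonzero entries of $X$, and $L$ does not increase on passing to a submatrix. Both $L(XY)$ and $L(X\oplus Y)$ are at most $L(X)+L(Y)$. Suppose that
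\[
M=\begin{pmatrix}D&U\\W&K\end{pmatrix}
\]
has order $n$ and that $M$ and $D$ are invertible. Then $M'=K-WD^{-1}U$ is invertible, and the solution of $Mx=b$ is given by $x_2=(M')^{-1}(b_2-WD^{-1}b_1)$ and $x_1=D^{-1}(b_1-Ux_2)$. Hence
\begin{equation}\label{schur}
L(M^{-1})\le L\big((M')^{-1}\big)+2L(D^{-1})+2L(M)+n.
\end{equation}

We treat two cases together, by setting
\[
\vp(c)=c^2\ \text{ for an arbitrary field},\qquad
\vp(c)=\frac{c^2}{\log 2c}\ \text{ for a finite field}.
\]
Logarithms are to base $2$. Implied constants depend only on the separator constant $\kappa$ defined below and, in the second case, on $|\F|$. In both cases $c^{3/2}=O(\vp(c))$, $\vp(kc)\le k^2\vp(c)$ for $k\ge1$, and
\begin{equation}\label{dense}
L(X)=O(\vp(c))\quad\text{for every $c\times c$ matrix $X$}.
\end{equation}
In the finite case (\ref{dense}) is Lupanov's bound. To obtain it, split the input into groups of at most $g=\max(1,\lfloor\frac12\log_{|\F|}c\rfloor)$ entries and compute all linear combinations of each group, with one assignment per combination. Each output is a sum of $\lceil c/g\rceil$ of them, so $L(X)\le\lceil c/g\rceil(|\F|^g+c)$.

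Let $G$ be a graph with vertex set $V$, where $|V|=N$, and let $\kappa\ge1$. We say that $G$ has the {\it separator property with constant $\kappa$} if every subgraph with $n$ vertices contains a set of at most $\kappa\sqrt n$ vertices whose removal leaves components with at most $2n/3$ vertices each. Planar graphs have this property with $\kappa=\sqrt8$ \cite{LT}.

A {\it matrix on $G$} is a matrix $A$ whose rows and columns are indexed by two subsets of $V$, such that $A_{ij}=0$ unless $i=j$ or $ij$ is an edge. The {\it width} of an ordering of the vertices is the largest number of vertices of an initial segment that have a neighbor outside this segment. From now on $G$ has the separator property, and $\lambda=6\kappa$.

\begin{lemma}\label{order}
Every subgraph of $G$ with $n$ vertices has an ordering of width at most $\lambda\sqrt n$.
\end{lemma}

\begin{proof}
List a separator first and then the components one after another, each ordered by induction. A vertex of an initial segment with a neighbor outside it lies in the separator or in the component where the segment ends. So the width is at most $\kappa\sqrt n+6\kappa\sqrt{2n/3}\le6\kappa\sqrt n$.
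\end{proof}

Set $h=\lceil\log N\rceil$ and consider the complete binary tree whose leaves have level $0$ and whose root has level $h$. It has $2^{h-\ell}$ nodes of level $\ell$.

\begin{lemma}\label{tree}
One can assign sets $B_t\subseteq V_t\subseteq V$ to the nodes $t$, with $V_t=V$ and $B_t=\emptyset$ at the root, so that the following hold.

(i) If $t',t''$ are the children of $t$, then $V_t=V_{t'}\cup V_{t''}$, and every edge with both ends in $V_t$ has both ends in $V_{t'}$ or both ends in $V_{t''}$.

(ii) A vertex of $V_t\setminus B_t$ belongs to no set $V_u$ with $u\ne t$ on the level of $t$.

(iii) If $t$ has level $\ell$, then $|V_t|\le64\lambda^22^\ell$ and $|B_t|\le85\lambda^22^{\ell/2}$.
\end{lemma}

\begin{proof}
Suppose that $V_t$ and $B_t$ are given, and set $n=|V_t|$, $b=|B_t|$. If $n=0$, the children receive empty sets. Otherwise order the subgraph induced by $V_t$ as in Lemma \ref{order}, and consider the intervals of $\lceil n/2\rceil$ consecutive vertices. The numbers of vertices of $B_t$ in the first and in the last interval add up to $b$ or $b+1$, and shifting an interval by one place changes its number by at most one. Hence some interval $I$ contains exactly $\lceil b/2\rceil$ vertices of $B_t$.

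Applying the width bound at the two ends of $I$, we get a set $S\subseteq V_t$ with $|S|\le2\lambda\sqrt n$ that meets every edge between $I$ and $V_t\setminus I$. Set
\[
V_{t'}=I\cup S,\qquad V_{t''}=(V_t\setminus I)\cup S,\qquad
B_u=(B_t\cup S)\cap V_u\quad(u=t',t'').
\]
Then (i) holds. Since $V_{t'}\cap V_{t''}=S$, property (ii) follows by induction from the root.

For either child $u$ we have $|V_u|\le(n+1)/2+2\lambda\sqrt n$, so $\sqrt{|V_u|}\le\sqrt{n/2}+2\lambda$. By induction, the nodes of level $\ell$ satisfy
\[
\sqrt{|V_t|}\le2^{\ell/2}+7\lambda\le8\lambda2^{\ell/2}.
\]
Finally, if $t$ has level $\ell$ and $b\le85\lambda^22^{\ell/2}$, then
\[
|B_u|\le\frac{b+1}2+16\lambda^22^{\ell/2}\le60\lambda^22^{\ell/2}\le85\lambda^22^{(\ell-1)/2}.\qedhere
\]
\end{proof}

A matrix is called a {\it $c$-block} if its nonzero entries lie in at most $c$ rows and at most $c$ columns. Set
\[
c_\ell=\lceil170\lambda^22^{\ell/2}\rceil .
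\]
A matrix $M$, with rows and columns indexed by subsets of $V$, is said to be {\it of level $\ell$} if
\begin{equation}\label{level}
M=\sum_{t\text{ of level }\ell}M_t,
\end{equation}
where $M_t$ is a $c_\ell$-block that vanishes outside $V_t\times V_t$.

Every matrix on $G$ is of level $0$. Indeed, by (i) each nonzero entry can be assigned to a leaf whose set contains both of its indices, and by (iii) these sets have at most $c_0$ elements. In particular, a matrix on $G$ has $O(N)$ nonzero entries.

\section{The simultaneous inversion}\label{sec:simult}

\subsection{The multiplication by a group of vectors}

We first show that a fixed dense matrix can be applied to polynomially many vectors at the cost of one, up to a constant factor. Coppersmith's theorem \cite{Coppersmith} gives a bound of this kind with an extra factor $\log^2c$, which would cancel our gain. We avoid that factor by keeping only the necessary terms in a tensor power of Sch\"onhage's identity \cite{Schoenhage}. As far as we recall, the same pruning occurs in recent work of Alman and Vassilevska Williams on thin matrix products, and we claim no novelty for the lemma. Its exponent has not been optimized.

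\begin{lemma}\label{many}
Let $X$ be a $c\times c$ matrix and let $k\le c^{1/125}$. Then
\[
L(I_k\otimes X)=O(\vp(c)).
\]
The constants of the program are obtained with $O(c^3)$ field operations.
\end{lemma}

\begin{proof}
Set $i=\lfloor(\log c)/250\rfloor$. Since $k\le4\cdot4^i$, it is enough to treat $4^i$ vectors. By (\ref{dense}) we may assume that $i\ge1$.

\smallskip
{\it The basic identity.} Denote the coordinate vectors of $\F^7$ by $e_1,e_2,e_3$ and $f_{11},f_{12},f_{21},f_{22}$. For $\alpha,\beta\in\{1,2\}$ set
\[
u_{\alpha\beta}=v_{\alpha\beta}=f_{\alpha\beta},\qquad
u_{3\beta}=-f_{1\beta}-f_{2\beta},\qquad
v_{\alpha3}=-f_{\alpha1}-f_{\alpha2},
\]
and set $u_{\alpha3}=v_{3\beta}=0$ for $\alpha,\beta\in\{1,2,3\}$. Define ten matrices of rank one,
\begin{gather*}
E_{\alpha\beta}=(e_\alpha+u_{\alpha\beta})(e_\beta+v_{\alpha\beta})^T,\quad\alpha,\beta\in\{1,2,3\},\\
E_*=-(e_1+e_2+e_3)(e_1+e_2+e_3)^T.
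\end{gather*}
Since $\sum_\alpha u_{\alpha\beta}=0$ and $\sum_\beta v_{\alpha\beta}=0$, we have
\begin{equation}\label{ten}
E_*+\sum_{\alpha,\beta=1}^3E_{\alpha\beta}=\sum_{\alpha,\beta=1}^2f_{\alpha\beta}f_{\alpha\beta}^T=:\Pi .
\end{equation}

\smallskip
{\it The tensor power.} Set $j=19i$, $\tau=\binom ji$ and $m=3^{j-i}$. The coordinates of $(\F^7)^{\otimes j}$ are words of length $j$ in the seven letters. Let $J$ be the set of words with exactly $i$ letters of type $f$. Such a word is a triple $(S,\alpha,\sigma)$, where $S$ is the set of positions of these letters, $\alpha$ is one of the $m$ choices of the other letters, and $\sigma$ is one of the $4^i$ choices of the letters in $S$.

For a set $S$ of $i$ positions and two such choices $\alpha,\beta$, form the Kronecker product whose factor in position $\nu$ is $\Pi$ for $\nu\in S$ and $E_{\alpha_\nu\beta_\nu}$ for $\nu\notin S$. Let $Q_{S\alpha\beta}$ be its restriction to $J\times J$.

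An entry of $Q_{S\alpha\beta}$ can be nonzero only if both of its words have letters of type $f$ throughout $S$. As the words belong to $J$, all their other letters are then of type $e$, and on these letters $E_{\alpha_\nu\beta_\nu}$ coincides with $e_{\alpha_\nu}e_{\beta_\nu}^T$. Thus $Q_{S\alpha\beta}$ has ones in the $4^i$ positions $\big((S,\alpha,\sigma),(S,\beta,\sigma)\big)$ and zeros elsewhere.

Now expand each factor $\Pi$ by (\ref{ten}). This writes $Q_{S\alpha\beta}$ as a sum of $10^i$ matrices
\[
E_\omega=(E_{\omega_1}\otimes\dots\otimes E_{\omega_j})(J,J)
\]
of rank at most one, in which at most $i$ of the indices $\omega_\nu$ are stars. The total number of such $\omega$ is
\begin{equation}\label{count}
\sum_{s=0}^i\binom js9^{j-s}\le2\binom ji9^{j-i}=2\tau m^2,
\end{equation}
because the ratio of the term $s-1$ to the term $s$ is $9s/(j-s+1)<1/2$.

Take $\tau$ arbitrary matrices $X^S$, each consisting of $m\times m$ blocks $X^S_{\alpha\beta}$ of order $g$. The expansion gives
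\begin{equation}\label{expand}
\sum_{S,\alpha,\beta}Q_{S\alpha\beta}\otimes X^S_{\alpha\beta}=\sum_\omega E_\omega\otimes Y_\omega,
\end{equation}
where each $Y_\omega$ is a sum of blocks and is computed in advance. Up to a permutation, the left side is $\bigoplus_S(I_{4^i}\otimes X^S)$. To apply a term on the right, we form one linear combination of the $|J|\le7^j$ input blocks, multiply it by $Y_\omega$, and add multiples of the result to the output blocks. By (\ref{dense}) and (\ref{count}), applying every $X^S$ to its own $4^i$ vectors therefore costs
\begin{equation}\label{batch}
O\big(\tau m^2(\vp(g)+7^jg)\big).
\end{equation}

\smallskip
{\it The partition of $X$.} Set $g=\lceil c/(\tau m)\rceil$. Border $X$ with zeros and split it into $\tau\times\tau$ blocks of order $mg$. We use (\ref{expand}) once for each block row and add up the results. By (\ref{batch}) the cost is
\[
O\big(\tau^2m^2\vp(g)+\tau^2m^27^jg+4^i\tau^2mg\big).
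\]
We have $\tau m\le7^j\le2^{54i}\le c^{1/4}$, so $c^{3/4}\le g\le2c/(\tau m)$. Hence the first term is $O(\vp(c))$, and the other two are $O(c^{3/2})$. Forming all the matrices $Y_\omega$ takes $O(10^ic^2)=O(c^3)$ operations.
\end{proof}

\subsection{The Green generators}

Let $D_1,\dots,D_k$ be invertible matrices of order $n$, and consider
\[
\mathcal A=\begin{pmatrix}D_1\\-I&D_2\\&\ddots&\ddots\\&&-I&D_k\end{pmatrix}.
\]
In the terminology of \cite{BE}, this is a lower band matrix of order $n$: its entries vanish below the $n$-th subdiagonal. By the Asplund theorem its inverse is a lower Green matrix of order $n$, whose structured part includes the diagonal blocks. Here the generators are explicit. Set $P=D_1D_2\cdots D_k$ and
\[
p(s)=D_{s+1}\cdots D_kP^{-1},\qquad q(t)=D_1\cdots D_{t-1},
\]
where empty products equal $I$. Since $p(s)=D_s^{-1}\cdots D_1^{-1}$, the block $(s,t)$ of $\mathcal A^{-1}$ is $D_s^{-1}\cdots D_t^{-1}=p(s)q(t)$ for $s\ge t$. We only need the case $s=t$:
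\begin{equation}\label{green}
D_s^{-1}=p(s)q(s),\qquad s=1,\dots,k.
\end{equation}

\begin{theorem}\label{simult}
Let $k\le c^{1/125}$, and let $D_1,\dots,D_k$ be invertible matrices, each of which is a sum of at most $k$ $c$-blocks. Border each of them with an identity matrix to order $kc$, and set $P=D_1\cdots D_k$.

Then the vectors $x_s=D_s^{-1}b_s$, $s=1,\dots,k$, are obtained as follows.

1. Set $Y_k=b_k$, and for $s=k-1,\dots,1$ compute
\[
Y_s=\begin{pmatrix}b_s&D_sY_{s+1}\end{pmatrix}.
\]

2. Compute $Z_k=P^{-1}Y_1$.

3. For $s=k,\dots,1$ set $x_s=Z_s(:,s)$ and, if $s>1$, compute
\[
Z_{s-1}=D_sZ_s(:,1:s-1).
\]

Moreover,
\begin{equation}\label{simcost}
L(D_1^{-1}\oplus\dots\oplus D_k^{-1})=O(k^2\vp(c)),
\end{equation}
and the constants of the program are obtained with $O(k^4c^3)$ field operations.
\end{theorem}

\begin{proof}
An invertible matrix has no zero row, so each $D_s$ has order at most $kc$ and the bordering is possible. The column $s$ of $Y_1$ is $q(s)b_s$. Steps 2 and 3 multiply it by $P^{-1},D_k,\dots,D_{s+1}$ in this order, that is, by $p(s)$. By (\ref{green}) the result is $D_s^{-1}b_s$.

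Each $D_s$ is used at most twice, each time on at most $k$ columns. We apply Lemma \ref{many} to each of its $c$-blocks and add the results; the bordering identity costs nothing. One use thus takes $O(k(\vp(c)+kc))=O(k\vp(c))$ assignments, and Steps 1 and 3 take $O(k^2\vp(c))$. By Lemma \ref{many} for matrices of order $kc$, Step 2 takes $O(\vp(kc))=O(k^2\vp(c))$ assignments.

Computing $P$ and $P^{-1}$ requires $O(k(kc)^3)$ field operations. This also covers the preprocessing in all the applications of Lemma \ref{many}.
\end{proof}

The bound (\ref{simcost}) is the one that (\ref{dense}) gives for multiplying each $D_s$ by one vector. Applying (\ref{dense}) to the $k$ dense inverses would give about $k$ times as much.

\section{The elimination algorithm}\label{sec:elim}

\subsection{One step}

The next theorem passes $d$ levels of the tree at a cost that does not depend on $d$. Empty matrices are regarded as invertible.

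\begin{theorem}\label{step}
Let $M$ be an invertible matrix of level $\ell<h$. Let $d$ be a positive integer, set $k=2^d$, and assume that
\begin{equation}\label{adm}
d=1\qquad\text{or}\qquad250d\le\min(\ell,h-\ell).
\end{equation}
Define a matrix $M'$ as follows.

1. For every node $u$ of level $\ell+d$, call the rows and columns of $M$ with indices in $V_u\setminus B_u$ interior to $u$. In the submatrix that they form, choose an invertible submatrix $D_u$ of maximal order.

2. Let $D$ be the submatrix of $M$ formed by all the chosen rows and columns, and let $M'$ be the Schur complement of $D$ in $M$.

Then $D=\bigoplus_uD_u$, and $M'$ is an invertible matrix of level $\ell+d$, which is empty if $\ell+d=h$. Moreover,
\begin{equation}\label{stepcost}
L(M^{-1})\le L\big((M')^{-1}\big)+O\big(2^{h-\ell}\vp(c_\ell)\big).
\end{equation}
The representation (\ref{level}) of $M'$ and the constants of the additional assignments are obtained with $O(2^{h-\ell}k^2c_\ell^3)$ field operations.
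\end{theorem}

\begin{proof}
Let $H_u$ be the sum of the matrices $M_t$ in (\ref{level}) over the $k$ descendants $t$ of $u$ on level $\ell$. Then $M=\sum_uH_u$, and $H_u$ vanishes outside $V_u\times V_u$. By Lemma \ref{tree}(ii), a row or column of $M$ that is interior to $u$ coincides with that of $H_u$, and it vanishes in the positions interior to any other node of the same level. It follows that $D=\bigoplus_uD_u$ and
\[
M'=\sum_uM'_u,
\]
where $M'_u$ is the Schur complement of $D_u$ in $H_u$. The matrix $M'_u$ also vanishes outside $V_u\times V_u$. Since $M$ and $D$ are invertible, so is $M'$.

Consider the rows interior to $u$ that remain in $M'$. They coincide with the corresponding rows of $M'_u$. By the maximality of $D_u$ they vanish in the remaining interior columns, so their nonzero entries lie in the columns indexed by $B_u$. These rows are linearly independent, hence there are at most $|B_u|$ of them. The same argument applies to the columns. Thus $M'_u$ involves at most $2|B_u|\le c_{\ell+d}$ rows and at most as many columns, and $M'$ is of level $\ell+d$. At the root $B_u=\emptyset$, so nothing remains.

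We turn to the cost. The order of $M$ is at most $2^{h-\ell}c_\ell$, and $L(M)=O(2^{h-\ell}\vp(c_\ell))$ by (\ref{dense}). In view of (\ref{schur}), it is enough to prove that
\begin{equation}\label{dcost}
L(D^{-1})=O\big(2^{h-\ell}\vp(c_\ell)\big).
\end{equation}
Each $D_u$ is a submatrix of $H_u$, so it is a sum of $k$ $c_\ell$-blocks. If $d=1$, its order is at most $2c_\ell$, and (\ref{dcost}) follows from (\ref{dense}).

Otherwise (\ref{adm}) gives $k\le2^{\ell/250}\le c_\ell^{1/125}$ and $2d\le h-\ell$. The $2^{h-\ell}/k$ matrices $D_u$ can therefore be divided into $2^{h-\ell}/k^2$ groups of $k$. Theorem \ref{simult} applies to each group, and (\ref{dcost}) follows from (\ref{simcost}).

Finally, Gaussian elimination with row and column interchanges finds $D_u$, $D_u^{-1}$ and $M'_u$ with $O(k^3c_\ell^3)$ operations per node. Theorem \ref{simult} needs $O(k^4c_\ell^3)$ operations per group. Both totals are $O(2^{h-\ell}k^2c_\ell^3)$.
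\end{proof}

\subsection{The choice of the levels}

\begin{theorem}\label{main}
Let $G$ be a graph with $N\ge4$ vertices that has the separator property with constant $\kappa$, and let $A$ be an invertible matrix on $G$ over a field $\F$. Then
\[
L(A^{-1})\le C_\kappa N\log\log N .
\]
If $\F$ is finite, then also
\[
L(A^{-1})\le C_{\kappa,|\F|}\,N .
\]
Given the sets of Lemma \ref{tree}, which depend only on $G$, programs of these lengths are obtained from $A$ with $O(N^{3/2})$ field operations, tests for zero included.
\end{theorem}

\begin{proof}
The matrix $A$ is of level $0$. Apply Theorem \ref{step} repeatedly, choosing at level $\ell$
\[
d=\max\Big(1,\Big\lfloor\frac{\min(\ell,h-\ell)}{250}\Big\rfloor\Big),
\]
until level $h$ is reached and the matrix is empty. This choice satisfies (\ref{adm}). Let $\Lambda$ be the set of levels at which a step starts. By (\ref{stepcost}),
\begin{equation}\label{total}
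L(A^{-1})=O\Big(\sum_{\ell\in\Lambda}2^{h-\ell}\vp(c_\ell)\Big).
\end{equation}

We have $d\ge(\min(\ell,h-\ell)+1)/500$. Hence a step that starts at $\ell\le h/2$ multiplies $\ell+1$ by at least $501/500$, and a step that starts at $\ell>h/2$ multiplies $h-\ell$ by at most $499/500$. Therefore $|\Lambda|=O(\log h)$.

For an arbitrary field, every term in (\ref{total}) is $2^{h-\ell}c_\ell^2=O(N)$, which proves the first bound.

For a finite field, the term with index $\ell$ is $O(N/(\ell+1))$, because $\log2c_\ell\ge1+\ell/2$. The terms with $\ell\le h/2$ are bounded by a geometric series with sum $O(N)$. The remaining terms add up to $O(N(\log h)/h)=O(N)$.

It remains to estimate the preprocessing. Since $k=2^d\le2\cdot2^{(h-\ell)/250}$, the step at level $\ell$ needs
\[
O\big(2^{h-\ell}\,2^{(h-\ell)/125}\,2^{3\ell/2}\big)=O\big(N^{3/2}2^{-(h-\ell)/4}\big)
\]
field operations. The sum over $\ell$ is $O(N^{3/2})$.
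\end{proof}

The linear bound cannot be improved, since already a dense inverse needs one assignment for each of its outputs. Taking $d=1$ at every step gives back nested dissection with delayed pivots.

\section{Lower band matrices and approximate inverses}\label{sec:band}

Over the real and the complex numbers, the factor $\log\log N$ disappears if an arbitrarily small error is allowed. The argument combines marching \cite{BR} with a perturbation, in the spirit of the approximate algorithms of \cite{BCRL}. It uses one-sided bandedness.

\begin{proposition}\label{border}
Let $G$ and $A$ be as in Theorem \ref{main}, with $\F=\mathbb R$ or $\F=\mathbb C$. For every $\delta>0$ there is a matrix $X$ such that
\[
\|X-A^{-1}\|_2<\delta,\qquad L(X)\le C_\kappa N,
\]
where $C_\kappa$ depends neither on $\delta$ nor on $A$.
\end{proposition}

\begin{proof}
Let $n\le N$ be the order of $A$, and set $r=\lfloor\lambda\sqrt N\rfloor$. If $n\le r$, take $X=A^{-1}$. Otherwise arrange the rows and the columns in the reverse of the ordering of Lemma \ref{order}, and fix $j$. Let $U$ be the initial segment of the reversed ordering that ends with the index of the $j$-th column.

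At most $r$ vertices outside $U$ have a neighbor in $U$. Hence the rows indexed by $U$ have their nonzero entries in at most $j+r$ columns. As they are linearly independent, there are at most $j+r$ of them. Consequently, the first $j$ columns have their nonzero entries in at most $j+2r$ rows. If we now sort the rows by the position of their first nonzero entry, $A$ becomes a lower band matrix of order $\rho=\min(2r,n-1)$.

Let $A_\varepsilon$ be obtained by adding $\varepsilon$ to the entries of the $\rho$-th subdiagonal. For all sufficiently small $\varepsilon\ne0$, both $A_\varepsilon$ and its upper triangular submatrix
\[
T=A_\varepsilon(\rho+1:n,\,1:n-\rho)
\]
are invertible. They have $O(N)$ nonzero entries, so back substitution gives $L(T^{-1})=O(N)$. The Schur complement of $T$ has order $\rho$, and (\ref{schur}) yields $L(A_\varepsilon^{-1})\le\rho^2+O(N)=O(N)$. It remains to take $\varepsilon$ small enough and to undo the permutations.
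\end{proof}

It follows that no argument that survives a passage to the limit, such as a count of parameters, can prove a superlinear lower bound for these inverses.

\section{Examples}\label{sec:ex}

{\bf Example 1.} The separator property holds for planar graphs \cite{LT}, for graphs that exclude a fixed minor \cite{AST}, and for intersection graphs of disks in the plane with bounded overlap \cite{MTTV}. Thus Theorem \ref{main} covers the invertible matrices of linear finite elements on arbitrary planar triangulations. It also covers those of any fixed stencil on any finite subset of the square grid, with a bounded number of unknowns per point. The coefficients are unrestricted, and any of them may vanish.

\medskip
{\bf Example 2.} Let $A$ be a singular or rectangular matrix on $G$. An invertible submatrix of maximal order is again a matrix on $G$, and its inverse, bordered with zeros, is a matrix $X$ with $AXA=A$. The two bounds on the length of the program hold for $X$, and $Xb$ solves $Ax=b$ whenever this system is consistent. Here the preprocessing bound does not include the selection of the submatrix.

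\medskip
{\bf Example 3.} Let $H$ be the parity-check matrix of a binary code whose Tanner graph has $N$ vertices and the separator property. Choose an invertible submatrix $H(R,C)$ of maximal order, and let $C'$ be the set of the other columns. The codewords are given by
\[
x_C=H(R,C)^{-1}H(R,C')x_{C'} .
\]
By Theorem \ref{main}, the code has a systematic encoder with $O(N)$ exclusive-or gates.

\section{Conclusions and future work}

For matrices of fixed bandwidth, the Asplund theorem leads to a representation of the inverse with linear size and linear cost per vector. We have obtained the same bounds for invertible planar matrices over a fixed finite field, and the bounds $O(N\log\log N)$ over an arbitrary field.

We have not settled whether an exact program of length $O(N)$ always exists over an infinite field. The factor $\log\log N$ comes from the two restrictions in (\ref{adm}). Near the leaves the blocks are too small to serve many vectors, and near the root there are too few systems to share one dense inverse.

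A second question concerns rounding errors. The matrix $P$ in Theorem \ref{simult} is a product of $k$ factors, and its condition number may grow exponentially with $k$. In the band case, the QR-based algorithm of \cite{BE} produces generators without forming such products. It would be of interest to find a simultaneous inversion based on unitary transformations that retains the bound (\ref{simcost}).

\end{document}
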